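\documentclass[11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Range}{Range}

\begin{document}

\begin{frontmatter}
\title{A short proof of the average controllability criteria for linear fractional systems with bounded uncertain coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider finite-dimensional linear Caputo systems of order $\alpha\in(0,1)$ whose coefficients are time-independent, essentially bounded random matrices. Boutaayamou, Et-tahri and Maniar showed that average controllability of such a system is equivalent both to the invertibility of an average Gramian and to an average Kalman rank condition, and they identified the control of least weighted energy. We give a short, self-contained proof of these results, with no adjoint equation, fractional integration by parts or variational argument. It rests on one observation: the Gramian maps the span of the Kalman columns injectively into itself. When the rank condition fails, the same proof gives the reachable averages and their optimal controls.
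\end{abstract}
\end{frontmatter}

\section{Introduction}

When a model with memory contains a parameter that cannot be measured, a single input has to serve for all values of that parameter. A reasonable goal is then to prescribe the expected final state. We study this problem for
\begin{equation}\label{sys}
\begin{cases}
\partial_t^\alpha x_\sigma(t)=A(\sigma)x_\sigma(t)+B(\sigma)u(t), & 0<t<T,\\
x_\sigma(0)=x_{0,\sigma}.
\end{cases}
\end{equation}
Here $T>0$, $\partial_t^\alpha$ is the Caputo derivative of order $\alpha\in(0,1)$, and $\sigma$ ranges over a probability space $(\mathfrak S,\mathcal F,\mu)$ with expectation $\E$. The state lies in $H=\R^n$. The control $u\in L^\infty(0,T;U)$, with $U=\R^m$, is the same for every $\sigma$. As in \cite{BEM}, we assume throughout that
\begin{equation}\label{hyp}
A\in L^\infty(\mathfrak S;\R^{n\times n}),\qquad
B\in L^\infty(\mathfrak S;\R^{n\times m}),\qquad
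x_0\in L^1(\mathfrak S;H).
\end{equation}

The main result of Boutaayamou, Et-tahri and Maniar \cite[Theorems 4.14 and 4.16, Proposition 4.15]{BEM} says that $\E(x_\sigma(T))$ can be prescribed arbitrarily if and only if
\[
\rank\big[\E(A^kB):k\ge0\big]=n,
\]
that this holds if and only if an average Gramian $G$ is invertible, and that $G^{-1}$ yields the control of least weighted energy. We reprove all of this in Theorem \ref{main}.

The idea is to work in the subspace $K\subset H$ spanned by the columns of the matrices $\E(A^kB)$. A control can only displace the average by a vector of $K$, and every vector $Gy$ is such a displacement. So it is enough to show that $G$ maps $K$ onto $K$. In finite dimension this follows from injectivity on $K$, which takes a few lines to check.

\subsection{Related literature}

Zuazua \cite{Z} introduced averaged control and proved the average rank condition for ordinary differential equations. Dirr and Sch\"onlein \cite[Section 5]{DS} recovered that condition from an output controllability theorem. For fractional systems with known coefficients, Gramian and rank criteria appear in Matignon and d'Andr\'ea-Novel \cite{MA}, Mozyrska and Torres \cite{MT}, and Buedo-Fern\'andez and Nieto \cite{BN}.

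To our knowledge, the only earlier proof for systems that are both fractional and averaged is the one in \cite{BEM}. It first obtains a duality relation with a Riemann--Liouville adjoint system by fractional integration by parts. It then shows that controllability is equivalent to an observability inequality, using compactness in one direction and the minimization of a coercive functional in the other. The spectral theorem leads from this inequality to the Gramian, and a power series leads from the Gramian to the rank condition. Of this chain we keep only the power series.

Our ingredients are classical. Controls built from the transposed kernel, and the identification of the reachable subspace with the range of a Gramian, belong to standard linear systems theory \cite{KHN,Br}; see \cite{BN} for the deterministic fractional case. The series expansion is used in \cite{Z,BEM}, and the orthogonality argument for minimal energy in \cite{MT,BEM}. What we contribute is a direct route to the theorem of \cite{BEM}, in which one injectivity statement replaces the separate implications. It uses neither the Cayley--Hamilton theorem nor the invariance of $K$ under the dynamics, which are unavailable after averaging. We do not treat simultaneous controllability, the other subject of \cite{BEM}.

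\subsection{Contents}

Section \ref{S2} fixes the notation. Section \ref{S3} solves \eqref{sys} and computes the average of the final state. The main theorem is proved in Subsection \ref{S41}, and the rest of Section \ref{S4} draws two corollaries. Section \ref{S5} gives an example, and Section \ref{S6} concludes.

\section{Preliminaries}\label{S2}

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for Euclidean products and norms, and $\|\cdot\|$ for operator norms. The essential suprema of $\|A\|$ and $\|B\|$ are denoted by $a$ and $b$.

\subsection{Fractional calculus}

For $\beta>0$ let $\omega_\beta(t)=t^{\beta-1}/\Gamma(\beta)$ and
\[
(I^\beta g)(t)=\int_0^t\omega_\beta(t-s)g(s)\,ds,
\]
and let $I^0$ be the identity. This function is continuous when $g$ is bounded. Euler's Beta integral gives $\omega_\beta*\omega_\gamma=\omega_{\beta+\gamma}$. Together with Young's inequality, this yields
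\begin{equation}\label{I}
I^\beta I^\gamma=I^{\beta+\gamma},\qquad
\|I^\beta g\|_{L^p(0,T)}\le\frac{T^\beta}{\Gamma(\beta+1)}\|g\|_{L^p(0,T)}
\quad(1\le p\le\infty).
\end{equation}
In particular $I^{1-\alpha}$ is injective, since $I^\alpha I^{1-\alpha}=I^1$.

The Caputo derivative is $\partial_t^\alpha x=\frac{d}{dt}I^{1-\alpha}(x-x(0))$, which equals $I^{1-\alpha}x'$ for absolutely continuous $x$. Integrated once, \eqref{sys} reads $I^{1-\alpha}(x_\sigma-x_{0,\sigma})=I^1(Ax_\sigma+Bu)$. Cancelling $I^{1-\alpha}$ gives
\begin{equation}\label{volterra}
x_\sigma=x_{0,\sigma}+I^\alpha\big(A(\sigma)x_\sigma+B(\sigma)u\big).
\end{equation}
As usual, a solution of \eqref{sys} is a function in $C([0,T];H)$ satisfying \eqref{volterra}.

The Mittag-Leffler functions of a square matrix $X$ are
\[
E_{\alpha,\beta}(X)=\sum_{k\ge0}\frac{X^k}{\Gamma(\alpha k+\beta)},\qquad E_\alpha=E_{\alpha,1}.
\]
By Stirling's formula these series have infinite radius of convergence.

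\subsection{Averaged quantities}

Put $M_k=\E(A^kB)$, and let $K\subset H$ be the span of the columns of all the $M_k$, $k\ge0$. Thus
\[
\dim K=\rank\big[\E(A^kB):k\ge0\big].
\]
For $t\in[0,T]$ define
\begin{equation}\label{F}
F(t):=\E\big(E_{\alpha,\alpha}((T-t)^\alpha A)B\big)
=\sum_{k\ge0}\frac{(T-t)^{\alpha k}}{\Gamma(\alpha k+\alpha)}\,M_k .
\end{equation}
Since $\|A^kB\|\le a^kb$ almost surely, the series under the expectation converges uniformly in $(t,\sigma)$. This justifies the second equality and shows that $F$ is continuous.

Let $\nu$ be the finite measure $(T-t)^{\alpha-1}dt$ on $(0,T)$. The energy space of \cite{BEM} is $L^2_\nu=L^2((0,T),\nu;U)$, with product $\langle\cdot,\cdot\rangle_\nu$ and norm $\|\cdot\|_\nu$. It contains $L^\infty(0,T;U)$. Finally, set
\begin{equation}\label{L}
Lu:=\int_0^T F(t)u(t)\,d\nu(t)\quad(u\in L^2_\nu),\qquad
z:=\E\big(E_\alpha(T^\alpha A)x_0\big).
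\end{equation}

\section{Well-posedness and the averaged final state}\label{S3}

The Duhamel formula is well known (see, e.g., \cite{Bo}). We include its derivation for completeness.

\begin{lemma}\label{duhamel}
Assume \eqref{hyp} and let $u\in L^\infty(0,T;U)$. For almost every $\sigma$, system \eqref{sys} has exactly one solution, and
\begin{equation}\label{end}
\E(x_\sigma(T))=z+Lu.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\sigma$ with $\|A(\sigma)\|\le a$, and consider $Q=A(\sigma)I^\alpha$ on $C([0,T];H)$. By \eqref{I}, $Q^k=A(\sigma)^kI^{\alpha k}$ has norm at most $(aT^\alpha)^k/\Gamma(\alpha k+1)$, which is summable. Hence \eqref{volterra} has the unique solution $\sum_{k\ge0}Q^k(x_{0,\sigma}+I^\alpha B(\sigma)u)$. Summing the series at $t=T$ gives
\[
x_\sigma(T)=E_\alpha(T^\alpha A(\sigma))x_{0,\sigma}
+\int_0^T E_{\alpha,\alpha}\big((T-t)^\alpha A(\sigma)\big)B(\sigma)u(t)\,d\nu(t);
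\]
the sum passes under the integral because it converges uniformly and $\nu$ is finite. The first term is bounded by $E_\alpha(T^\alpha a)|x_{0,\sigma}|$, and the integrand by $E_{\alpha,\alpha}(T^\alpha a)\,b\,|u(t)|$. Fubini's theorem now gives \eqref{end}.
\end{proof}

For an unbounded $u\in L^2_\nu$, we take \eqref{end} as the definition of the final average.

\section{Controllability analysis}\label{S4}

\subsection{Average Gramian matrix and average Kalman rank condition}\label{S41}

\begin{definition}
Let $AR(T;x_0)=\{\E(x_\sigma(T)):u\in L^\infty(0,T;U)\}$. System \eqref{sys} is \emph{exactly controllable in average} in time $T$ if $AR(T;x_0)=H$ for every $x_0\in L^1(\mathfrak S;H)$. Its \emph{average Gramian} is
\[
G:=\int_0^T F(t)F(t)^\top\,d\nu(t).
\]
\end{definition}

This is the matrix $G_T^\alpha$ of \cite{BEM}. Directly from the definitions, for $y\in H$ and $u\in L^2_\nu$,
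\begin{equation}\label{id}
Gy=L(F^\top y),\qquad \langle Lu,y\rangle=\langle u,F^\top y\rangle_\nu .
\end{equation}

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$ and $T>0$, and assume \eqref{hyp}. Then $G$ restricts to a bijection of $K$, and
\[
\Range G=K,\qquad AR(T;x_0)=z+K.
\]
In particular, the following are equivalent:
\begin{enumerate}
\item[(i)] system \eqref{sys} is exactly controllable in average in time $T$;
\item[(ii)] $G$ is invertible;
\item[(iii)] $\rank[\E(A^kB):k\ge0]=n$.
\end{enumerate}
Given $x_1\in z+K$, let $\hat y\in K$ solve $G\hat y=x_1-z$. Then the continuous control $\hat u=F^\top\hat y$ is the unique minimizer of $\|u\|_\nu$ among all $u\in L^2_\nu$ with $\E(x_\sigma(T))=x_1$. Under (i)--(iii) this applies to every $x_1\in H$, and
\begin{equation}\label{control}
\hat u(t)=\E\big(B^\top E_{\alpha,\alpha}((T-t)^\alpha A^\top)\big)\,
G^{-1}\big(x_1-\E(E_\alpha(T^\alpha A)x_0)\big).
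\end{equation}
\end{theorem}

\begin{proof}
By \eqref{F}, the columns of $F(t)$ lie in the closed subspace $K$. Hence $L$ takes its values in $K$. Since $Gy=L(F^\top y)$ and $F^\top y$ is bounded,
\begin{equation}\label{chain}
G(K)\subset G(H)\subset L\big(L^\infty(0,T;U)\big)\subset K.
\end{equation}
Suppose that $y\in K$ and $Gy=0$. Then $\|F^\top y\|_\nu^2=\langle Gy,y\rangle=0$, so the power series $\sum_k\tau^kM_k^\top y/\Gamma(\alpha k+\alpha)$ vanishes for $0<\tau<T^\alpha$. Therefore $M_k^\top y=0$ for every $k$. This says that $y$ is orthogonal to $K$, and so $y=0$.

Thus $G:K\to K$ is injective, hence onto, and all four spaces in \eqref{chain} are equal. By \eqref{end}, $AR(T;x_0)=z+K$. Each of (i), (ii) and (iii) now says that $K=H$.

Finally, $L\hat u=G\hat y=x_1-z$, so $\hat u$ reaches $x_1$. If $u\in L^2_\nu$ does too, then $\langle u-\hat u,\hat u\rangle_\nu=\langle L(u-\hat u),\hat y\rangle=0$ by \eqref{id}. Hence
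\[
\|u\|_\nu^2=\|\hat u\|_\nu^2+\|u-\hat u\|_\nu^2,
\]
which proves minimality and uniqueness.
\end{proof}

\begin{remark}
The space $K$ depends on neither $T$ nor $\alpha$, so the same is true of average controllability. Since $z+K$ is closed, approximate and exact controllability in average coincide.
\end{remark}

\subsection{Average observability}

The observability criterion \cite[Theorem 4.12]{BEM} played no part above, but it can be read off from Theorem \ref{main}. For $y_T\in H$, the adjoint state of \cite{BEM} is $y_\sigma(t)=w_\sigma(T-t)$, where $w_\sigma\in L^1(0,T;H)$ solves the Riemann--Liouville problem
\begin{equation}\label{adj}
I^{1-\alpha}w_\sigma=y_T+I^1A(\sigma)^\top w_\sigma .
\end{equation}

\begin{corollary}
Under \eqref{hyp}, conditions (i)--(iii) hold if and only if there is $C>0$ such that
\[
|y_T|^2\le C\int_0^T(T-t)^{1-\alpha}\big|\E(B^\top y_\sigma(t))\big|^2\,dt
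\qquad\text{for all }y_T\in H.
\]
\end{corollary}

\begin{proof}
Cancelling $I^{1-\alpha}$ turns \eqref{adj} into $w_\sigma=\omega_\alpha y_T+A(\sigma)^\top I^\alpha w_\sigma$. The Neumann series of Lemma \ref{duhamel}, now summed in $L^1(0,T;H)$, gives the unique solution $w_\sigma(s)=s^{\alpha-1}E_{\alpha,\alpha}(s^\alpha A(\sigma)^\top)y_T$. Hence $\E(B^\top y_\sigma(t))=(T-t)^{\alpha-1}F(t)^\top y_T$, and the integral in the statement equals $\langle Gy_T,y_T\rangle$. The symmetric positive semidefinite matrix $G$ satisfies such an inequality exactly when it is invertible.
\end{proof}

\subsection{Scalar multiples of fixed matrices}

\begin{corollary}\label{scalar}
Let $A(\sigma)=p(\sigma)A_0$ and $B(\sigma)=q(\sigma)B_0$, where $p,q$ are bounded real random variables with $\E(p^kq)\ne0$ for $0\le k<n$. Then \eqref{sys} is exactly controllable in average if and only if $\rank[B_0\ \ A_0B_0\ \cdots\ A_0^{n-1}B_0]=n$.
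\end{corollary}

\begin{proof}
Here $M_k=\E(p^kq)A_0^kB_0$. So $K$ contains the columns of $A_0^kB_0$ for $k<n$, and by the Cayley--Hamilton theorem these span $K$. Apply Theorem \ref{main}.
\end{proof}

\begin{remark}
This is \cite[Theorem 4.17]{BEM}, with a misprint corrected. The hypothesis is printed there as $\E(pq^k)\neq0$, but the exponent belongs on $p$. For instance, if $n=m=1$, $A_0=B_0=p=1$ and $q=\pm1$ with equal probabilities, then the printed hypothesis holds while $K=\{0\}$.
\end{remark}

\section{An example}\label{S5}

We revisit the planar example of \cite{BEM} without its assumption $\E(p)\ne0$. Let $p$ be a bounded real random variable, let $(e_1,e_2)$ be the standard basis of $\R^2$, and take
\[
A(\sigma)=p(\sigma)\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B=e_1 .
\]
Then $M_{2j}=(-1)^j\E(p^{2j})e_1$ and $M_{2j+1}=(-1)^j\E(p^{2j+1})e_2$. So the system is exactly controllable in average if and only if $p$ has a nonzero odd moment.

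If $p$ takes the values $-1$ and $2$ with probabilities $2/3$ and $1/3$, then $\E(p)=0$ and $\E(p^3)=2$. The system is controllable in average although $\rank[M_0\ \ M_1]=1$, so condition (iii) cannot be truncated at $k=n-1$.

If $p$ is symmetric, then $K=\R e_1$ and $F=fe_1$, where
\[
f(t)=\sum_{j\ge0}\frac{(-1)^j\,\E(p^{2j})}{\Gamma(2\alpha j+\alpha)}\,(T-t)^{2\alpha j}.
\]
The Gramian is singular, but Theorem \ref{main} still applies. The reachable averages are the points $z+ce_1$ with $c\in\R$, and the control of least energy reaching such a point is $cf/\|f\|_\nu^2$.

\section{Conclusion}\label{S6}

For time-independent, essentially bounded random coefficients, the Gramian criterion, the rank condition and the optimal control of \cite{BEM} all follow from the injectivity of $G$ on $K$. Fractional calculus is needed only to compute the final state. After that, the proof uses the uniqueness of power series coefficients, a dimension count and the Pythagorean identity.

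\end{document}
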